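# Efficiency or Double Robustness: Exact Variance Bounds for Average Treatment Effects with Confounders Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average treatment effect (ATE) when confounders are missing not at random, the missingness is independent of the outcome given treatment and confounders, and it obeys the low-rank restriction of Li (2025). That paper proposes a variance bound under two completeness conditions and states that one estimator is both efficient and doubly robust. We show that the proposed bound is incorrect in general. We derive the exact bound, for arbitrary missingness patterns and without either completeness condition.

Our main result determines the cost of double robustness. Suppose that the outcome distribution is known up to an error $\varepsilon_n$ and the weights up to an error $\eta_n$, with $\varepsilon_n\eta_n=o(n^{-1/2})$. Under nondegeneracy conditions, $n$ times the minimax mean squared error converges to one explicit constant if $\varepsilon_n\ll n^{-1/4}$, and to a second, possibly infinite, constant if $\varepsilon_n\gg n^{-1/4}$. Unless the second constant equals the efficiency bound, no efficient estimator is uniformly $\sqrt n$-consistent under the product-rate condition. We give estimators attaining each constant. For binary and categorical outcomes, they solve no ill-posed equation.

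**Keywords:** outcome-independent missingness; low-rank missingness; semiparametric efficiency; rate double robustness; minimax constant

## 1 Introduction

Adjustment for confounding is difficult when the chance of recording a confounder depends on its value, as with income in surveys. Yang et al. (2019) identified the ATE in this situation under outcome-independent missingness (OIM) and a completeness condition. Completeness requires the outcome to vary at least as richly as the confounders, so it excludes a binary outcome with a continuous confounder.

Most existing inference builds on completeness or on parametric models. Sun and Liu (2021) obtain double robustness given a correct odds-ratio model, and Shan and Yan (2024) develop nonparametric inference under OIM. Shan et al. (2024) prove local efficiency in a related shadow-variable model, with completeness and a single missingness indicator. Lee et al. (2025) treat the analogous label-shift problem.

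Li (2025) introduced a different restriction: the inverse probability of a complete record is the conditional mean of some function of the outcome. This low-rank condition accommodates binary outcomes. Theorems 6 and 7 of that paper state that an augmented weighting estimator is asymptotically normal under a product-rate condition, and efficient when two completeness conditions also hold. Both statements fail in general (Remark 2, Corollary 2 and Section 6.1). We determine what can be achieved in their place.

We make three contributions. First, we find every influence function in the low-rank model, and hence its efficiency bound $V_0$. We allow nonmonotone patterns and assume no completeness. The argument uses the score-operator method of van der Vaart (1991). Under completeness, our condition for a finite bound reduces to a representer equation of the kind in Severini and Tripathi (2012) and Li, Miao and Tchetgen Tchetgen (2023). Related debiasing formulas for inverse problems without exact solutions appear in Shen et al. (2026).

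Second, we compute the best variance attainable under the product-rate condition. It is a constant $V_1$ when the outcome distribution is learned faster than $n^{-1/4}$, and a constant $V_2\ge V_1$ when it is learned more slowly. With one incomplete pattern, $V_1=V_0$. The constant $V_2$ is the smallest variance among influence functions that discard the outcomes of incomplete records. We use a version of the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), whose results concern rates. Young and Shah (2024) study a trade-off between robustness and efficiency by restricting the class of influence functions. Our bounds are exact constants over all estimators. The random-sign device in the proof goes back to Ritov and Bickel (1990) and Robins et al. (2009).

Third, we construct estimators attaining these constants, using the cross-fitting of Chernozhukov et al. (2018). For categorical outcomes, $V_1$ and $V_2$ have closed forms.

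Section 2 gives the setup, Section 3 treats identification, and Section 4 defines the estimators. Section 5 contains the main results, and Section 6 gives two examples. Proofs are in the Supplementary material.

## 2 Setup

### 2.1 Notation

Let $A\in\{0,1\}$ be the treatment, $Y=Y(A)$ the outcome, and $X\in\mathbb R^p$ the confounders. The vector $R\in\{0,1\}^p$ marks the recorded coordinates. It takes values in $\{1_p\}\cup\mathcal R$, where $\mathcal R$ is any nonempty set of incomplete patterns. Put $S=\mathbb I\{R=1_p\}$. Let $W$ collect the coordinates recorded under every pattern; $W$ may be empty.

We observe $n$ independent copies of $O=(A,X_R,Y,R)$. The true law of $(A,X,Y,R)$ is $Q$, the $L^2(Q)$ norm is $\|\cdot\|$, and $\mathbb P_n$ denotes a sample mean. For $F=F(A,X,Y)$, write $TF=E(F\mid A,X)$. Define

$$
\begin{aligned}
m_a(X)&=E(Y\mid A=a,X), & e_a(X)&=Q(A=a,S=1\mid X),\\
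\omega_a(X)&=1/Q(S=1\mid A=a,X), & \kappa_r(A,X)&=Q(R=r\mid A,X,S=0).
\end{aligned}
$$

We drop the subscript $a$ when it equals $A$. Put $\tau(X)=m_1(X)-m_0(X)$ and $\tau=\tau(Q)=E\tau(X)$.

### 2.2 Framework and assumptions

**Assumption 1** (Unconfoundedness). $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$, and $EY^2<\infty$.

**Assumption 2** (OIM and overlap). $Y\perp\!\!\!\perp R\mid(A,X)$, and $e_0,e_1$ are bounded away from zero.

**Assumption 3** (Low rank). $\omega=T\phi$ for some square-integrable $\phi=\phi_A(Y)$.

Under these assumptions $\tau$ is the ATE. Let $\mathcal M$ be the set of laws satisfying them. At the true law we also impose the following.

**Assumption 4** (Regularity). For some $\delta>0$, almost surely, $e_a\ge\delta$, $\omega_a-1\ge\delta$, $\kappa_r\ge\delta$ for $r\in\mathcal R$, and $T(Y^2+\phi^2)\le1/\delta$.

Assumptions 1–4 are maintained throughout. Li (2025) also requires $\phi>0$. If $\inf\phi>0$, all perturbations in our proofs preserve positivity, so this requirement does not change the bounds.

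## 3 Identification

### 3.1 Identification without completeness

**Proposition 1.** *In $\mathcal M$, the law of $O$ determines $\omega$ and $\tau$. Moreover, $\tau=E\{S\phi\,\tau(X)\}$.*

This removes the completeness condition from Theorem 3 of Li (2025). Assumption 3 makes $\omega$ the minimum-norm solution of its integral equation, and such solutions are unique (see, e.g., Babii and Florens, 2017).

### 3.2 Three classes of estimating functions

**Definition 1.** A family $h=(h_r)_{r\in\mathcal R}$ of square-integrable functions $h_r(A,X_r,Y)$ belongs to $\mathcal H_0$ if, for some $g=g(A,X)$,

$$
Th_r=g\quad(r\in\mathcal R),\qquad E[S\{\tau(X)-g\}\mid A,Y]=0. \tag{1}
$$

It belongs to $\mathcal H_1$ if, in addition, all $h_r$ equal one function of $(A,W,Y)$. It belongs to $\mathcal H_2$ if that function depends only on $(A,W)$.

Put $h^c=\sum_r\kappa_rh_r$ and

$$
\Psi_h=(1-S)h_R+S\left[h^c+\phi\{\tau(X)-h^c\}+\frac{(2A-1)(Y-m)}{e}+(h^c-g)(\phi-\omega)\right]. \tag{2}
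$$

This is a function of $O$. The two products $\phi h^c$ cancel, so Assumption 4 makes $\Psi_h$ square integrable. Define

$$
V_j=\min_{h\in\mathcal H_j}\operatorname{Var}(\Psi_h),\qquad j=0,1,2,
$$

with $V_j=\infty$ if $\mathcal H_j$ is empty. Then $V_0\le V_1\le V_2$. The map $h\mapsto\Psi_h$ is continuous and affine with a continuous inverse on its image, and $E\Psi_h=\tau$ by the next lemma. Since $\mathcal H_j$ is closed and affine, each finite minimum is uniquely attained.

**Lemma 1.** *Let $\bar\Psi$ be (2) evaluated at square-integrable working functions $\bar m,\bar\phi,\bar\omega,\bar h_r,\bar g$, a function $\bar e$ bounded away from zero, and a probability vector $\bar\kappa$. Put $\bar h^c=\sum_r\bar\kappa_r\bar h_r$. Under any law in $\mathcal M$,*

$$
\begin{aligned}
E\bar\Psi-\tau={}&\sum_a(2a-1)E\{(m_a-\bar m_a)(e_a/\bar e_a-1)\}\\
&+E\{S(\bar\phi-\phi)(\bar m_1-\bar m_0-T\bar h^c)\}\\
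&+E\{S(T\bar h^c-\bar g)(T\bar\phi-\bar\omega)\}\\
&+E\Big\{(1-S)\sum_r(\kappa_r-\bar\kappa_r)T\bar h_r\Big\}.
\end{aligned} \tag{3}
$$

The fourth line vanishes when all $\bar h_r$ coincide. The third line multiplies the errors of two regressions of functions of the outcome. It vanishes when $\bar h_r=\bar g$ is a function of $(A,W)$. Theorem 3 shows that no other method avoids its cost.

## 4 Estimation

### 4.1 Cross-fitted estimator

Split the sample into a fixed number of folds of comparable size. For each observation, evaluate (2) at functions fitted on the other folds, and call the result $\hat\Psi$. The estimator is $\hat\tau=\mathbb P_n\hat\Psi$.

For $\mathcal H_1$, fit one function $\hat h(A,W,Y)$; then $\kappa$ is not needed. For $\mathcal H_2$, fit $\hat h(A,W)$ and set $\hat g=\hat h$. The estimator becomes

$$
\hat\tau=\mathbb P_n\left[\hat h+S\hat\phi(\hat m_1-\hat m_0-\hat h)+\frac{S(2A-1)(Y-\hat m)}{\hat e}\right]. \tag{4}
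$$

### 4.2 Categorical outcomes

Suppose $Y$ takes $K$ values. Let $I$ be its vector of indicators, and suppose the entries of $q=TI$ are bounded away from zero. Regard $\phi_a$ as a vector in $\mathbb R^K$. For $j=1$, set

$$
M_a=\mathbb I\{A=a\}S\{II^\top-(I-q)(I-q)^\top\},\qquad N_a=\mathbb I\{A=a\}I.
$$

For $j=2$, set $M_a=\mathbb I\{A=a\}SI^\top$ and $N_a=\mathbb I\{A=a\}$. In either case define

$$
\begin{gathered}
U_a=M_a\phi_a-N_a,\qquad Z=S\{\phi\,\tau(X)+(2A-1)(Y-m)/e\},\\
G_a=E(M_a\mid W),\qquad \Sigma_a=E(U_aU_a^\top\mid W),\qquad \gamma_a=E(U_aZ\mid W),\\
J_a=E(G_a^\top\Sigma_a^{-1}G_a),\qquad
\ell_a=E[\mathbb I\{A=a\}S\tau(X)I]-E(G_a^\top\Sigma_a^{-1}\gamma_a).
\end{gathered}
$$

Represent $h$ in arm $a$ by $h_a(W)$, a $K$-vector for $j=1$ and a scalar for $j=2$.

**Proposition 2.** *In this setting $V_1<\infty$. For $j\in\{1,2\}$, if $J_0$ and $J_1$ are nonsingular, then*

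$$
V_j=\operatorname{Var}(Z)+\sum_a\{\ell_a^\top J_a^{-1}\ell_a-E(\gamma_a^\top\Sigma_a^{-1}\gamma_a)\},
$$

*and the minimizer is $h_a=\Sigma_a^{-1}(\gamma_a+G_aJ_a^{-1}\ell_a)$.*

The final optimization is an optimal-instrument calculation in the manner of Chamberlain (1987).

The vector $\phi_a$ can be fitted from a $K\times K$ system on the training folds:

$$
\hat\phi_a=(\mathbb P_n\hat M_a)^{-1}\mathbb P_nN_a\quad(j=1),\qquad
\hat\phi_a=\{\mathbb P_n z(W)M_a\}^{-1}\mathbb P_nz(W)N_a\quad(j=2). \tag{5}
$$

For $j=1$, the average uses half of the training data, and $\hat M_a$ uses a fit $\hat q$ from the other half. For $j=2$, $z$ is a fixed bounded $K$-vector of functions.

## 5 Inference

### 5.1 Asymptotic normality

**Theorem 1.** *Let $h\in\mathcal H_0$. Suppose that, in each fold, $\hat e$ is bounded away from zero, $\|\hat\Psi-\Psi_h\|=o_P(1)$, and*

$$
\begin{aligned}
&\|\hat m-m\|\,\|\hat e-e\|+\|T(\hat\phi-\phi)\|\,(\|\hat m-m\|+\|T\hat h^c-g\|)\\
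&\quad+\|T\hat h^c-\hat g\|\,\|T\hat\phi-\hat\omega\|+\sum_r\|\hat\kappa_r-\kappa_r\|\,\|T\hat h_r-g\|=o_P(n^{-1/2}).
\end{aligned} \tag{6}
$$

*Then $\hat\tau=\mathbb P_n\Psi_h+o_P(n^{-1/2})$. Hence $\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,\operatorname{Var}\Psi_h)$, and the sample variance of $\hat\Psi$ is consistent. The last term of (6) may be omitted for the $\mathcal H_1$ estimator, and the last two terms for the $\mathcal H_2$ estimator.*

The rates in (6) involve $\hat\phi$ and $\hat h$ only through their conditional means. For categorical outcomes, no rate for $\hat h$ is needed.

**Corollary 1.** *In the setting of Section 4.2, use (5), and suppose the population matrices being inverted are nonsingular. Let all fitted functions and $1/\hat e$ be bounded by a constant with probability tending to one. Let $\hat m$, $\hat e$ and $\hat h$ be $L^2$-consistent, the last for the minimizer over $\mathcal H_j$.*

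*(a) For $j=1$, compute $\hat m,\hat g,\hat\omega$ by averaging $Y,\hat h,\hat\phi$ under $\hat q$. The asymptotic variance is $V_1$ if*
$$\|\hat q-q\|(\|\hat q-q\|+\|\hat e-e\|)=o_P(n^{-1/2}).$$

*(b) For $j=2$, the asymptotic variance is $V_2$ if $\|\hat m-m\|\,\|\hat e-e\|=o_P(n^{-1/2})$. Estimator (4) remains consistent if only one of $\hat m,\hat e$ is consistent.*

### 5.2 Semiparametric efficiency bound

A *submodel* is a path $Q_t\in\mathcal M$ with $dQ_t/dQ=1+ts+o(t)$ uniformly, $s$ bounded, and $\|\phi_t-\phi\|\to0$. Its observed score is $s_O=E(s\mid O)$. Write $\dot\tau$ for the derivative of $\tau(Q_t)$ at zero.

An *influence function* is a square-integrable, mean-zero $\psi(O)$ with $E(\psi s)=\dot\tau$ for every submodel. The efficiency bound is the supremum of $\dot\tau^2/\|s_O\|^2$ over submodels with $s_O\ne0$.

**Theorem 2.** *The influence functions are exactly $\Psi_h-\tau$ with $h\in\mathcal H_0$. The efficiency bound is $V_0$. It is finite if and only if (1) has a solution, and the minimizing $h$ then gives the efficient influence function.*

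Theorem 7 of Li (2025) proposes the influence function

$$
\psi_L=E\{\tau(X)\mid A,X_R,R\}-\tau+S(2A-1)(Y-m)/e .
$$

**Corollary 2.** *The function $\psi_L$ is an influence function if and only if, for each $r\in\mathcal R$, $\tau(X)$ is almost surely a function of $X_r$.*

Thus $\psi_L$ fails whenever a confounder that can be missing modifies the treatment effect.

**Remark 1.** With one incomplete pattern, $\mathcal H_0=\mathcal H_1$ and $V_0=V_1$. The same holds if some pattern records only $W$ and $T$ is injective on functions of $(A,X_r,Y)$ for each $r$, since (1) then forces the $h_r$ to coincide.

**Remark 2.** Let $\mu_a=E\{m_a(X)\mid A,X_R,R\}$. The fits $\hat e=e$, $\hat\mu_0=\mu_0$ and $\hat\mu_1=\mu_1+n^{-1/3}(1-S)$ satisfy the conditions of Theorem 6 of Li (2025). They shift that paper's estimator by $n^{-1/3}\mathbb P_n(1-S)$, which contradicts its conclusion. The error of $\hat\mu$ on incomplete records is lost in Lemma S4 of that paper.

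### 5.3 Efficiency bounds under the product-rate condition

We now ask what any estimator can achieve from fits of given accuracy. Treat $Q$ as a known pilot, and let the data come from an unknown $Q'$ near it. Let $\mathcal Q_n$ consist of the laws $Q'\in\mathcal M$ such that:

- the law of $(A,X,Y,S)$ under $Q'$ has a density in $[1-\varepsilon_n,1+\varepsilon_n]$ relative to its law under $Q$;
- $\|e'-e\|\le\eta_n$, and Assumption 3 holds under $Q'$ with some $\phi'$ satisfying $\|\phi'-\phi\|\le\eta_n$.

The probabilities $\kappa'_r$ are unrestricted, since they are not identified in general. Define

$$
\mathfrak R_n=\inf_{\tilde\tau}\ \sup_{Q'\in\mathcal Q_n}nE_{Q'}\{\tilde\tau-\tau(Q')\}^2,
$$

where $\tilde\tau$ may depend on $Q$, $\varepsilon_n$ and $\eta_n$ as well as on the sample.

**Assumption 5** (Nondegeneracy).

(a) The law of $X$ has no atoms. In each arm, the law of $(X_1,\dots,X_p,Y)$ has the same null sets as a product of univariate laws.

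(b) Almost surely, $T|\phi-\omega|\ge\delta$ and $\operatorname{Var}\{e_1(X)/e_0(X)\mid W\}>0$.

Part (b) requires that $\phi$ vary with the outcome, and that the confounders outside $W$ affect the odds of treatment among complete records.

**Theorem 3.** *Let $\varepsilon_n,\eta_n\to0$ satisfy $\sqrt n\min(\varepsilon_n,\eta_n)\to\infty$ and $\sqrt n\,\varepsilon_n\eta_n\to0$.*

*(a) Under Assumption 5(a), if $n^{1/4}\varepsilon_n\to0$, then $\mathfrak R_n\to V_1$.*

*(b) Under Assumption 5, if $n^{1/4}\varepsilon_n\to\infty$, then $\mathfrak R_n\to V_2$.*

*A finite limit is attained by $\mathbb P_n\Psi_h$, with $h$ the corresponding minimizer. If the limit is infinite, no estimator is $\sqrt n$-consistent uniformly over $\mathcal Q_n$.*

With one incomplete pattern, the pilot functions $(\mu_a,e_a)$ meet the product-rate condition of Li (2025) throughout $\mathcal Q_n$. Part (b) therefore limits every estimator justified by that condition alone.

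Call an estimator *efficient at $Q$* if it is asymptotically linear under $Q$ with the efficient influence function.

**Corollary 3.** *Under the conditions of Theorem 3(b), suppose $\tilde\tau=\mathbb P_n\Psi_h+o_P(n^{-1/2})$ under $Q$, with $h\in\mathcal H_0\setminus\mathcal H_2$. Then, for every $M$,*

$$
\sup_{Q'\in\mathcal Q_n}Q'\{\sqrt n\,|\tilde\tau-\tau(Q')|>M\}\to1 .
$$

*Consequently, if $V_0<\infty$, an estimator that is efficient at $Q$ and uniformly $\sqrt n$-consistent over $\mathcal Q_n$ exists if and only if $V_0=V_2$.*

**Remark 3.** Let the subscript $a$ denote moments given $A=a,S=1$. For $h\in\mathcal H_2$, condition (1) gives $\operatorname{Cov}_a\{\tau(X),Y\}=\operatorname{Cov}_a\{h,E_a(Y\mid W)\}$. The incomplete records alone give $\operatorname{Var}(\Psi_h)\ge\delta^2\operatorname{Var}_a(h)$. Hence

$$
\operatorname{Var}(\Psi_h)\,\operatorname{Var}_a\{E_a(Y\mid W)\}\ge\delta^2\operatorname{Cov}_a\{\tau(X),Y\}^2. \tag{7}
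$$

When the right side is positive, double robustness requires an always-recorded confounder that predicts the outcome.

## 6 Examples

### 6.1 Comparison with the earlier formula

Let $X$ be uniform on $\{-1,1\}$, $A\sim\text{Bernoulli}(1/2)$ and $S\sim\text{Bernoulli}(\pi)$, all independent. Let $Y\in\{-1,1\}$ satisfy OIM with $m_a(X)=\beta_aX$, where $0<|\beta_a|<1$. The outcome probability matrices are invertible and $\phi=1/\pi$. All of Assumptions 1–7 of Li (2025) therefore hold at this law and at every nearby OIM law on the same support.

Put $\theta=\beta_1-\beta_0$. The only solution of (1) is $h=\theta Y/\beta_A$. Substituting into (2) gives

$$
V_0=\theta^2+\sum_a(1-\beta_a^2)\left[\frac{(1-\pi)\theta^2}{2\beta_a^2}+\frac2\pi\left\{2a-1-\frac{(1-\pi)\theta}{2\beta_a}\right\}^2\right].
$$

The earlier formula is $V_L=E\psi_L^2=\pi\theta^2+(2/\pi)\sum_a(1-\beta_a^2)$.

Table 1: Exact values for $\pi=1/2$ and $\beta_1=1/2$.

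| $\beta_0$ | $V_L$ | $V_0$ |
|---|---|---|
| $-1/2$ | 6.5 | 4 |
| $1/10$ | 7.04 | 22 |
| $1/50$ | 7.1136 | 342 |

The discrepancy is unbounded in both directions. As $\beta_0\to0$, $V_0/V_L\to\infty$. If $\beta_0=-\beta_1$, then $V_0=4$, while $V_L\to\infty$ as $\pi\to0$.

### 6.2 A binary outcome with a continuous confounder

Let $X$ be uniform on $[0,1]$, $Q(A=1\mid X)=1/2$ and $Y\in\{0,1\}$. Take $m_0(x)=(1+x)/8$, $m_1(x)=(1+x)/4$ and $\phi_a(y)=2+y$. Then $e_1/e_0=(17+x)/(18+2x)$, and Assumptions 4 and 5 hold.

Proposition 2 and Remark 1 give $V_0=V_1<\infty$. Since $W$ is empty and $\operatorname{Cov}_a\{\tau(X),Y\}>0$, inequality (7) gives $V_2=\infty$.

With errors $\varepsilon_n=\eta_n=n^{-0.3}$, efficient estimation is possible. With $\varepsilon_n=n^{-0.2}$ and $\eta_n=n^{-0.4}$, no estimator is uniformly $\sqrt n$-consistent. The product of the errors is the same in both cases.

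## 7 Conclusion

The low-rank restriction identifies the ATE without completeness, and for categorical outcomes the efficiency bound is finite. Attaining it generally uses the outcomes of incomplete records. That information is lost when the outcome distribution is learned more slowly than $n^{-1/4}$, and the best variance is then $V_2$.

We have not determined the constant at the boundary $\varepsilon_n\asymp n^{-1/4}$. For continuous outcomes, Theorem 1 takes the nuisance rates as hypotheses.

## S Supplementary material

We repeatedly use three consequences of OIM. For integrable $F(A,X,Y)$,

$$
EF=E(S\omega F),\qquad E\{(1-S)F\}=E\{S(\omega-1)F\},\qquad E(SF)=E(S\,TF). \tag{S1}
$$

### S.1 Proofs for identification

*Proof of Proposition 1.* Let $Q,Q'\in\mathcal M$ induce the same observed law. They share the complete-record law, and hence $T$. For square-integrable $f(A,Y)$, (S1) gives $E(S\omega f)=Ef=E(S\omega'f)$. Taking $f=\phi-\phi'$ yields $E\{S(\omega-\omega')^2\}=0$. By (S1), the two laws of $(A,X,Y)$ agree. Finally, $E\{S\phi\,\tau(X)\}=E\{S\omega\,\tau(X)\}=\tau$. ∎

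*Proof of Lemma 1.* Let $\mathcal E_3$ and $\mathcal E_4$ be the last two lines of (3). By (S1),

$$
\begin{aligned}
E\{(1-S)\bar h_R+S\bar h^c\}&=E(S\omega\,T\bar h^c)+\mathcal E_4,\\
E[S\{(\bar h^c-\bar g)(\bar\phi-\bar\omega)-\bar\phi\bar h^c\}]&=\mathcal E_3-E(S\,T\bar\phi\,T\bar h^c),\\
E\{S(2A-1)(Y-\bar m)/\bar e\}&=\textstyle\sum_a(2a-1)E\{(m_a-\bar m_a)e_a/\bar e_a\}.
\end{aligned}
$$

Add these to $E\{S\,T\bar\phi\,(\bar m_1-\bar m_0)\}$ and subtract

$$
\tau=E\{S\omega(\bar m_1-\bar m_0)\}+\textstyle\sum_a(2a-1)E(m_a-\bar m_a).
$$

Since $\omega=T\phi$, the result is (3). ∎

### S.2 Proofs for estimation

*Proof of Proposition 2.* In each arm, let $h_a$ be a vector of population least-squares coefficients of $\tau(X)$ on $q$ among complete records. The normal equations are (1), so $V_1<\infty$.

For either $j$, (S1) gives $E(U_a\mid W)=0$, and clearly $U_0U_1^\top=0$. The matrices $\Sigma_a$ are bounded. They are uniformly positive definite because $U_a=-N_a$ when $S=0$. Expanding (2) gives $\Psi_h=Z-\sum_ah_a^\top U_a$. Condition (1) reads $E(G_a^\top h_a)=E[\mathbb I\{A=a\}S\tau(X)I]$.

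Write $h_a=\Sigma_a^{-1}\gamma_a+v_a$. Then

$$
\operatorname{Var}\Psi_h=\operatorname{Var}Z-\sum_aE(\gamma_a^\top\Sigma_a^{-1}\gamma_a)+\sum_aE(v_a^\top\Sigma_av_a),
$$

subject to $E(G_a^\top v_a)=\ell_a$. The choice $v_a=\Sigma_a^{-1}G_aJ_a^{-1}\ell_a$ is feasible. In the inner product $E(v^\top\Sigma_av')$, it is orthogonal to every difference of feasible points. It is therefore optimal, with value $\ell_a^\top J_a^{-1}\ell_a$. ∎

*Proof of Theorem 1.* Condition on the training folds. By Chebyshev's inequality, the centered fold average of $\hat\Psi-\Psi_h$ is $o_P(n^{-1/2})$. Its mean is given by (3). By (1), the second line of (3) equals

$$
E\big[S\,T(\hat\phi-\phi)\,\{\hat m_1-\hat m_0-\tau(X)-(T\hat h^c-g)\}\big].
$$

In the fourth line, $T\hat h_r$ may be replaced by $T\hat h_r-g$, since $\kappa$ and $\hat\kappa$ both sum to one. The Cauchy–Schwarz inequality now bounds (3) by a constant times the left side of (6). The terms that may be omitted correspond to lines of (3) that vanish identically. Variance consistency follows from $\|\hat\Psi-\Psi_h\|=o_P(1)$. ∎

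*Proof of Corollary 1.* For $j=1$, given $\hat q$, the mean of $\hat M_a-M_a$ is $-E[\mathbb I\{A=a\}S(\hat q-q)(\hat q-q)^\top]$. Hence $\hat\phi_a-\phi_a=O_P(n^{-1/2}+\|\hat q-q\|^2)=O_P(n^{-1/2})$. For $j=2$, the same rate follows from $E(U_a\mid W)=0$.

The second term of (6) is therefore $o_P(n^{-1/2})$. For $j=1$, the third term is $O_P(\|\hat q-q\|^2)$. Boundedness and consistency give $\|\hat\Psi-\Psi_h\|=o_P(1)$, so Theorem 1 applies.

For the last claim, only the first two lines of (3) are present. The first tends to zero if either $\hat m$ or $\hat e$ is consistent, and the second because $\hat\phi$ is consistent. ∎

### S.3 Proof of Theorem 2

**Lemma S1.** *Let $h\in\mathcal H_0$ and $Q'\in\mathcal M$. Suppose the density ratio of the laws of $(A,X,Y,S)$ is within $\varepsilon\le1/2$ of one. Then*

$$
|E_{Q'}\Psi_h-\tau(Q')|\le C\varepsilon\Big(\|e'-e\|+\|\phi'-\phi\|+\varepsilon+\sum_r\|\kappa'_r-\kappa_r\|\Big),
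$$

*where $C$ depends only on $Q$ and $h$. The last term in parentheses is absent for $h\in\mathcal H_1$, and the last two are absent for $h\in\mathcal H_2$.*

*Proof.* We have $|T'F-TF|\le4\varepsilon\,T|F|$. Apply Lemma 1 under $Q'$, with the functions at $Q$ as working functions.

The first line of (3) is $O(\varepsilon\|e'-e\|)$. The second differs by $O(\varepsilon\|\phi'-\phi\|)$ from $E[S(\phi-\phi')\{\tau(X)-g\}]$, which is zero by (1). The third is $O(\varepsilon^2)$, and is zero if $h\in\mathcal H_2$. After subtracting $g=Th_r$, the fourth is $O(\varepsilon\sum_r\|\kappa'_r-\kappa_r\|)$, and is zero if $h\in\mathcal H_1$. ∎

**Lemma S2.** *Let $\dot\tau$ and $s_O$ be linear maps from a vector space to $\mathbb R$ and to the mean-zero square-integrable functions of $O$, with $s_O$ not identically zero. Put $v=\sup_{s_O\ne0}\dot\tau^2/\|s_O\|^2$. If $v<\infty$, there is a mean-zero $\psi(O)$ with $\|\psi\|^2=v$ and $E(\psi s_O)=\dot\tau$ in every direction.*

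*Proof.* If some direction had $s_O=0$ and $\dot\tau\ne0$, adding large multiples of it to a direction with $s_O\ne0$ would give $v=\infty$. So $\dot\tau$ is a bounded linear functional of $s_O$. Apply the Riesz representation theorem on the closure of the range of $s_O$. ∎

*Step 1: each $\Psi_h-\tau$ is an influence function.* Along a submodel, Lemma S1 gives

$$
\tau(Q_t)=E_{Q_t}\Psi_h+o(t)=\tau+tE(\Psi_hs)+o(t).
$$

By the Cauchy–Schwarz inequality, the efficiency bound is at most $V_0$.

*Step 2: explicit submodels.* Take bounded functions $b(A,X)$, $k(A,X,Y)$, $f(A,Y)$ and $c_r(A,X)$, with $Tk=0$ and $\sum_r\kappa_rc_r=0$. Put $\Lambda=1+tk$, $\rho_r=1+tc_r$, and

$$
\omega'=T\{(\phi+tf)\Lambda\},\qquad
F=(1+tb)\,\Lambda\left\{S+(1-S)\rho_R\,\frac{\omega'-1}{\omega-1}\right\}. \tag{S2}
$$

For small $t$, $F$ is positive. Consider the law with density proportional to $F$ relative to $Q$. Under it, the law of $Y$ given $(A,X,R)$ is tilted by $\Lambda$, which does not involve $R$. The inverse probability of a complete record is $\omega'$. This law therefore lies in $\mathcal M$, with $\phi'=\phi+tf$. Apart from positivity and boundedness, the verification uses only $T\Lambda=1$ and $\sum_r\kappa_r\rho_r=1$.

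The score is $s^\circ-Es^\circ$, where

$$
s^\circ=b+k+(1-S)\left\{c_R+\frac{T(f+\phi k)}{\omega-1}\right\}.
$$

*Step 3: there are no other influence functions.* Let a square-integrable, mean-zero $\psi(O)$ satisfy $E(\psi s^\circ)=\dot\tau$ on these submodels. Define $h_r=\psi+\tau$ on $\{R=r\}$.

If only $c$ is nonzero, the law of $(A,X,Y)$ is unchanged. Thus $E\{(1-S)\sum_r\kappa_rc_r\,Th_r\}=0$ for all such $c$. It follows that all $Th_r$ equal one function $g$.

If only $f$ is nonzero, the outcome regressions are unchanged. By (S1),

$$
\dot\tau=E[S\{\tau(X)-\tau\}f],\qquad E(\psi s^\circ)=E\{S(g-\tau)f\}.
$$

Equality for all $f$ gives the second part of (1), so $h\in\mathcal H_0$.

The difference $\psi-(\Psi_h-\tau)$ vanishes when $S=0$. By Step 1 it is orthogonal to every $s^\circ$. On $\{S=1\}$, $s^\circ=b+k$ ranges over all bounded functions of $(A,X,Y)$. Hence the difference is zero.

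By Lemma S2, the supremum over the explicit submodels is either infinite or equal to $\operatorname{Var}\Psi_h$ for some $h\in\mathcal H_0$. It is therefore at least $V_0$. ∎

*Proof of Corollary 2.* Suppose $\psi_L=\Psi_h-\tau$. On incomplete records this forces each $h_r$ to be free of $Y$, so $h_r=g$. On complete records it then gives $(\phi-1)\{\tau(X)-g\}=0$. Applying $T$ and using $\omega>1$ yields $\tau(X)=g=h_r(A,X_r)$. By overlap, $\tau(X)$ is a function of $X_r$.

Conversely, under that condition the family $h_r=\tau(X)$ belongs to $\mathcal H_0$, and it gives $\Psi_h-\tau=\psi_L$. ∎

### S.4 Proof of Theorem 3

For $h\in\mathcal H_1$, $\Psi_h$ is a function of $(A,X,Y,S)$. Its variance under any $Q'\in\mathcal Q_n$ is therefore at most $(1+\varepsilon_n)\operatorname{Var}\Psi_h$. By Lemma S1, its bias is $O(\varepsilon_n\eta_n+\varepsilon_n^2)$, and is $O(\varepsilon_n\eta_n)$ if $h\in\mathcal H_2$. This proves the upper bounds.

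For the lower bounds we add rapidly oscillating signs to (S2). Terms linear in the signs average out, while their products act as additional scores.

*Step 1: construction.* For a bounded function $j(A,X,Y)$, write

$$
Bj=T(\phi j)/(\omega-1).
$$

This is a bounded function of $(A,X)$. Fix $(b,k,f,c)$ as in Section S.3. Fix also bounded functions $j_r(A,X,Y)$, $r\in\mathcal R$, with $Tj_r=0$. Fix $t\in\mathbb R$ and put $t_n=t/\sqrt n$.

In case (a), set $\Delta_n=0$, and omit all terms below that involve $d$ or $j_*$.

In case (b), call a bounded $j$ *balanced* if

$$
Tj=0,\qquad \sum_ae_a(X)\,\{T(\phi j)\}(a,X)=0 .
$$

Define

$$
k^*=\frac{\operatorname{sgn}(\phi-\omega)-T\operatorname{sgn}(\phi-\omega)}{T|\phi-\omega|},\qquad d=\frac{(2A-1)k^*}{e}.
$$

Then $k^*$ is bounded, $Tk^*=0$ and $T(\phi k^*)=1$. Hence $d$ is balanced. Fix a balanced $j_*$, choose $u_n$ with $n^{-1/4}\ll u_n\ll\varepsilon_n$, and set

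$$
\Delta_n=u_nd+(t_n/u_n)j_*=O(u_n).
$$

For a sign vector $\sigma=(\sigma_*,(\sigma_r)_{r\in\mathcal R})$, let $F_\sigma$ be (S2) with $t_n$ in place of $t$ and

$$
\Lambda=1+t_nk+4t_n\sum_r\sigma_rj_r+\sigma_*\Delta_n,\qquad
\rho_r=1+t_nc_r+\tfrac14\Big(\sigma_r-\sum_{r'}\kappa_{r'}\sigma_{r'}\Big).
$$

Let $\sigma(\cdot)$ be any measurable sign field on the confounder space. By Step 2 of Section S.3, for large $n$ the density proportional to $F_{\sigma(X)}$ defines a law $Q^\sigma\in\mathcal M$.

Its unnormalized density of $X$ relative to $Q$ is

$$
D=\sum_ae_a(1+t_nb_a)\,\omega'_a .
$$

Since $\sum_ae_a\omega_a=1$ and $\Delta_n$ is balanced, $D=1+O(n^{-1/2})$. Consequently,

$$
e'_a=e_a(1+t_nb_a)/D=e_a+O(n^{-1/2}),\qquad \phi'=\phi+O(n^{-1/2}).
$$

The density ratio for $(A,X,Y,S)$ is $1+o(\varepsilon_n)$. These bounds are uniform in the sign field and the sample point. Hence every $Q^\sigma$ lies in $\mathcal Q_n$ for large $n$.

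*Step 2: averaging over signs.* Let $E_\sigma$ average over independent uniform signs at a fixed sample point. Let $\bar Q_{n,t}$ have density proportional to $E_\sigma F_\sigma$, and put

$$
\bar\tau_{n,t}=\frac{E\,E_\sigma\{D(m'_1-m'_0)\}}{E\,E_\sigma D},\qquad m'=T(Y\Lambda).
$$

We claim that, for every estimator and every bounded Lipschitz function $L$,

$$
\sup_{Q'\in\mathcal Q_n}E_{Q'}L\{\tilde\tau-\tau(Q')\}\ \ge\ E_{\bar Q_{n,t}}L(\tilde\tau-\bar\tau_{n,t}). \tag{S3}
$$

Keep $n$ fixed. As the law of $X$ has no atoms, the confounder space can be partitioned into $\nu$ cells of probability $1/\nu$. Draw an independent uniform sign vector for each cell.

The $Q$-integral of any bounded function of the sample point and $\sigma(X)$ then has variance $O(1/\nu)$. Therefore, as $\nu\to\infty$, the normalizing constant of $Q^\sigma$ converges in probability to that of $\bar Q_{n,t}$, and $\tau(Q^\sigma)\to\bar\tau_{n,t}$ in probability.

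Outside an event of $Q^{\otimes n}$-probability at most $n^2/\nu$, the $n$ confounder values lie in distinct cells. There, the average of $\prod_iF_{\sigma(X_i)}$ over sign fields is the product of the averages. Since $F_\sigma$ is bounded above and away from zero, the mixture of the laws $(Q^\sigma)^{\otimes n}$ converges in total variation to $\bar Q_{n,t}^{\otimes n}$. A supremum is at least an average, so (S3) follows.

*Step 3: expansion.* Use the superscript $\circ$ for quantities computed with all signs set to zero, that is, along the submodel of Section S.3.

Both $D-D^\circ$ and $m'-m^\circ$ are linear in the signs. They are uniformly $O(n^{-1/2})$ and $o(1)$, respectively. Hence

$$
\bar\tau_{n,t}=\tau+t_n\dot\tau+o(n^{-1/2}), \tag{S4}
$$

where $\dot\tau$ depends only on $(b,k,f,c)$.

On $\{S=1\}$, $E_\sigma F_\sigma=F^\circ$. On $\{S=0\}$, the three factors $\Lambda$, $\rho_R$ and $(\omega'-1)/(\omega-1)$ are affine in the signs, with constant parts $1+O(n^{-1/2})$. The linear part of the third is $B(\Lambda-\Lambda^\circ)+o(n^{-1/2})$. Terms of odd degree in the signs average to zero. Put $\tilde j_r=j_r-\sum_{r'}\kappa_{r'}j_{r'}$. The three pairwise products then give

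$$
E_\sigma F_\sigma=F^\circ+(1-S)\{t_n(\tilde j_R+B\tilde j_R)+\Delta_nB\Delta_n\}+o(n^{-1/2}).
$$

Because $\sqrt n\,u_n^2\to\infty$,

$$
\Delta_nB\Delta_n=u_n^2\,d\,Bd+t_n(d\,Bj_*+j_*Bd)+o(n^{-1/2}).
$$

The first term tends to zero and does not depend on $t$. Thus, uniformly, $d\bar Q_{n,0}/dQ\to1$ and

$$
\frac{d\bar Q_{n,t}}{d\bar Q_{n,0}}=1+t_ns+o(n^{-1/2}),\qquad s=s^\circ-Es^\circ+s_1+s_2, \tag{S5}
$$

where

$$
s_1=(1-S)(\tilde j_R+B\tilde j_R),\qquad s_2=(1-S)(d\,Bj_*+j_*Bd).
$$

Both $s_1$ and $s_2$ have mean zero under $Q$.

Conditioning (S5) on $O$ gives the same uniform expansion for the observed laws, with the bounded score $s_O=E(s\mid O)$. A Taylor expansion of the log likelihood and the Lindeberg theorem show that the $n$-sample experiments indexed by $t$ are locally asymptotically normal, with information $\|s_O\|^2$.

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such experiments with $s_O\ne0$, targets satisfying (S4), any estimators and any $M>0$, it states that

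$$
\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}E_{\bar Q_{n,t}}\min\{n(\tilde\tau-\bar\tau_{n,t})^2,M\}\ \ge\ E\min(\zeta^2,M), \tag{S6}
$$

where $\zeta\sim\mathcal N(0,\dot\tau^2/\|s_O\|^2)$.

Let $v$ be the supremum of $\dot\tau^2/\|s_O\|^2$ over all directions $(b,k,f,c,(j_r),j_*)$ with $s_O\neq0$. Combining (S3) and (S6) and letting $M\to\infty$ gives $\liminf\mathfrak R_n\ge v$.

If $v=\infty$, the worst-case truncated risk tends to $M$ for every $M$, which excludes uniform $\sqrt n$-consistency. It remains to prove $v\ge V_1$ in case (a) and $v\ge V_2$ in case (b).

*Step 4: the scores $s_1$ force $h\in\mathcal H_1$.* Assume $v<\infty$. The directions form a vector space, so Lemma S2 supplies $\psi$ with $\|\psi\|^2=v$. By Step 3 of Section S.3, $\psi=\Psi_h-\tau$ for some $h\in\mathcal H_0$. Since $\dot\tau$ does not depend on $j_r$ or $j_*$, $\psi$ is orthogonal to every $s_1$ and $s_2$.

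The term $B\tilde j_R$ contributes nothing to $E(\psi s_1)$, because $Th_r=g$ and $\sum_r\kappa_rB\tilde j_r=0$. Hence

$$
0=E(\psi s_1)=E\Big\{(1-S)\sum_r\kappa_r(h_r-h^c)j_r\Big\}.
$$

Here $T(h_r-h^c)=0$, and each $j_r$ is arbitrary subject to $Tj_r=0$. Therefore $h_r=h^c$ almost surely for every $r$.

Under a product measure, conditional expectations given different sets of coordinates commute. Applying this to $\arctan h^c$ in each arm, Assumption 5(a) shows that $h^c$ is a function of $(A,W,Y)$. Thus $h\in\mathcal H_1$ and $v\ge V_1$. This proves (a).

*Step 5: the scores $s_2$ force $h\in\mathcal H_2$.* Write $h$ for the common function, and put $\alpha=T(hk^*)$. By (S1), every balanced $j_*$ satisfies

$$
0=E(\psi s_2)=E[S\{T(hd)\,T(\phi j_*)+T(hj_*)\,T(\phi d)\}]. \tag{S7}
$$

Note that $T(\phi d)=(2A-1)/e$ and $T(hd)=(2A-1)\alpha/e$.

For bounded $k$ with $Tk=0$, take $j_*=k-k^*T(\phi k)$. It is balanced because $T(\phi j_*)=0$. Then (S7) reads

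$$
E\{S(2A-1)e^{-1}(h-\alpha\phi)k\}=0 .
$$

So $h-\alpha\phi$ is a function of $(A,X)$. By Assumption 5(a) and Fubini's theorem, for almost all $(x,y,y')$,

$$
h(a,w,y)-h(a,w,y')=\alpha_a(x)\{\phi_a(y)-\phi_a(y')\}. \tag{S8}
$$

By Assumption 5(b), $\phi_a$ is not constant. Hence $\alpha_a$ is a function of $W$.

Next take $j_*=\lambda(X)d$ with $\lambda$ bounded. Now (S7) reads $2E\{\lambda(\alpha_0/e_0+\alpha_1/e_1)\}=0$. Therefore

$$
\alpha_0(W)\,e_1(X)/e_0(X)+\alpha_1(W)=0\quad\text{almost surely}.
$$

Taking the variance given $W$ and using Assumption 5(b) gives $\alpha_0=0$, and then $\alpha_1=0$. By (S8), $h$ is free of $Y$. Thus $h\in\mathcal H_2$ and $v\ge V_2$. This proves (b). ∎

### S.5 Proof of Corollary 3

Put $\psi=\Psi_h-\tau$. We first find a bounded $s$ with $E(\psi s)\ne0$ such that, for every $t>0$, (S3) holds for some laws and targets with

$$
d\bar Q_{n,t}/dQ=1+ts/\sqrt n+o(n^{-1/2}),\qquad \bar\tau_{n,t}=\tau+o(n^{-1/2}). \tag{S9}
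$$

If $h\notin\mathcal H_1$, Step 4 of Section S.4 gives an $s_1$ with $E(\psi s_1)\ne0$. Use the construction of case (a) with only the $j_r$ nonzero.

If $h\in\mathcal H_1\setminus\mathcal H_2$, Step 5 gives an $s_2$ with $E(\psi s_2)\ne0$. By polarization, $E\{\psi(1-S)j\,Bj\}\ne0$ for some balanced $j$. In (S2) take $b=f=0$, $\rho_r=1$ and $\Lambda=1+\sigma_*t^{1/2}n^{-1/4}j$. Then $D=1$, $e'=e$ and $\phi'=\phi$, so these laws lie in $\mathcal Q_n$ for large $n$. Averaging as in Step 2 gives (S9) with $s=(1-S)j\,Bj$.

By Le Cam's third lemma, under $\bar Q_{n,t}$,

$$
\sqrt n(\tilde\tau-\bar\tau_{n,t})\rightsquigarrow\mathcal N\{tE(\psi s),\|\psi\|^2\}.
$$

Apply (S3) with $L(x)=\min\{1,(\sqrt n|x|-M)_+\}$. Letting $n\to\infty$ and then $t\to\infty$ proves the first claim.

If $V_0<V_2$, the efficient $h$ lies outside $\mathcal H_2$, so the first claim applies to every efficient estimator. If $V_0=V_2$, uniqueness places the efficient $h$ in $\mathcal H_2$. Then $\mathbb P_n\Psi_h$ is efficient at $Q$, and it is uniformly $\sqrt n$-consistent by Theorem 3(b). ∎
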